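# Exact stability regions and the hardness of transmit power control for linear multi-link wireless networked control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transmit powers in wireless networked control systems (WNCSs) are commonly designed by replacing stability with a tractable condition on the success probabilities of the links. We ask how far such conditions can be sharpened. We consider linear loops that are stable without the network, with zero-order holds, Poisson transmissions, random scheduling and i.i.d. losses.

Suppose first that one vector-valued link has a fixed success probability. We prove that the mean-square stability regions, in the success probabilities of the other $\ell$ links, are precisely the sets defined by finitely many strict polynomial inequalities. Any $d$ inequalities can be realised with $d$ scalars per packet on these links. In this setting, deciding whether stabilising powers exist is hard for the existential theory of the reals, for every continuous non-constant reception model. For the outage model, it remains NP-hard when more reliable links never harm stability.

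We then treat a single cluster of scalar links with no fixed link, for stability of either the first or the second moment. Here, any two sets of success probabilities at positive distance can be separated by a stability region. For the outage model, approximating the least stabilising constant power within a factor $2^\ell$ is NP-hard.

## 1 Introduction

When several sensors of a control loop share a radio band, the power spent by one of them affects the reception of all the others. The designer of a WNCS must therefore choose the powers jointly, so that the loop is stable and little energy is used. Power control for a single link was studied in, e.g., [1].

For several interfering links, Maass, Nešić, Postoyan, Varma and Lasaulce [2] extended the emulation analysis of [3] and turned it into a design method. For one cluster, their condition is a lower bound on the product $f_1\cdots f_\ell$ of the success probabilities. Under their outage model, this is a constraint of the geometric programming type used in communications [4], so it is convex in the logarithms of the powers. They minimise the total power by solving a family of linear programs.

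One may hope for an exact condition that is equally convenient, at least for linear plants. Exact mean-square tests are available when the network parameters are given [5,6,7]. Exact conditions are also known for special structures, such as decoupled loops with co-designed controllers and schedulers [8]. These works do not determine which sets of success probabilities can occur as stability regions, or how hard it is to find powers that reach them.

Several neighbouring problems are NP-hard. They include sum-rate maximisation under interference [9], the analysis of permanent link failures [10], and stability and design problems for parametrised matrices [11,12]. Unconstrained static output feedback has recently joined this list [13,14], see also [15]. In the matrix problems, the reduction is free to choose how the decision variables enter the dynamics. A transmit power only changes how often held values are refreshed, in a loop that is stable with perfect communication. We show that this restricted mechanism already produces every region that elementary algebra allows, in the spirit of Mnëv's universality theorem [16]. Our contributions are as follows.

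- We characterise the mean-square stability regions of linear multi-link WNCSs in which one vector-valued link has a fixed success probability. They are exactly the basic open semialgebraic sets (Theorem 1).
- In the same setting, we prove that the existence of stabilising powers is $\exists\mathbb R$-hard for every continuous non-constant reception model, and $\exists\mathbb R$-complete if the model is also semialgebraic over $\mathbb Q$. For the outage model, it is NP-hard even for upward closed regions (Theorem 3).
- For a single cluster of scalar links with all powers free, as in [2, Problem 2], we prove an approximate version of the first result (Theorem 2). For the outage model, we show that the minimum power cannot be approximated within $2^\ell$ unless P = NP (Theorem 4). Both results also hold for the exponential stability in expectation used in [2].

To our knowledge, these are the first results of their kind for this model. The proofs do not use the stability theorems of [2].

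*Notation:* We write $|\cdot|$ for the Euclidean norm, $\circ$ for the entrywise product, $\preceq$ for the semidefinite order, $\mathbf 1$ for a vector of ones, and $\mathrm j=\sqrt{-1}$. A linear operator is Hurwitz if all its eigenvalues have negative real part. An operator on symmetric matrices is positive if it preserves positive semidefiniteness. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real feasibility of polynomial equations and inequalities with integer coefficients. It contains NP, see [17].

## 2 Setup description

We use the linear, disturbance-free model of [2] with stochastic scheduling, and allow a packet to contain several scalars.

### 2.1 Plant and controller

Let $x$ collect the plant and controller states, let $y$ collect the signals sent over the network, and let $\hat y$ be their last received values. Between transmissions,

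$$\dot x=Ax+B\hat y,\qquad y=Cx,\qquad \dot{\hat y}=0. \tag{1}$$

**Standing Assumption 1.** The matrix $A+BC$ is Hurwitz. □

The linear loops of [2, Section 6] have this form. Conversely, (1) describes the plant $(A,B,C)$ under the static stabilising controller $u=y$, with the measurements sent over the network.

### 2.2 Wireless network

Link $i$ carries a subvector $y_i\in\mathbb R^{d_i}$ of $y$ and has success probability $f_i\in(0,1]$. The links are grouped into $N\ge1$ nodes, or clusters.

**Standing Assumption 2.** Transmissions occur at the points of a Poisson process of rate $\lambda$. At each one, a node is selected uniformly at random, and each link $i$ of that node succeeds with probability $f_i$. All these random choices are independent. □

Let $\theta_i=1$ if Link $i$ is selected and succeeds at a given transmission, and $\theta_i=0$ otherwise. The update is

$$\hat y_i^+=\theta_iy_i+(1-\theta_i)\hat y_i. \tag{2}$$

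The design variable is $f=(f_1,\dots,f_\ell)$, with $\ell\geq1$. In Theorems 1 and 3 there is also a *reference link*, Link 0, whose probability $f_0$ is fixed and whose dimension $d_0$ is unrestricted. When $f_0=1$, it is the same as $d_0$ lossless scalar links in one node.

## 3 Moment dynamics of the WNCS

Let $z=(x,\hat y)$. The network-induced error is $e=\hat y-y=C_ez$, where $C_e=[-C\ \ I]$. Also let $B_e=[0\ \ I]^\top$.

**Definition 1.** Consider the estimate $\mathbb E\{|z(t)|^q\}\le c_1\exp(-c_2t)|z(0)|^q$, for some $c_1,c_2>0$ and all $z(0)$ and $t\ge0$. The WNCS is *mean-square stable* (MSS) if it holds with $q=2$, and *stable in expectation* if it holds with $q=1$. The *stability region* is the set of $f\in(0,1]^\ell$ for which the WNCS is MSS. □

By Jensen's inequality, MSS implies stability in expectation.

Set $\nu_i=\lambda\mathbb E\{\theta_i\}=\lambda f_i/N$ and $\Lambda=\mathrm{diag}\{\nu_iI_{d_i}\}$. Let $\Sigma\succeq0$ be the matrix whose $(i,k)$ block has all entries equal to $\lambda\mathbb E\{\theta_i\theta_k\}$. From (1) and (2), the mean of $z$ evolves with the matrix

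$$\bar A=\begin{bmatrix}A&B\\ \Lambda C&-\Lambda\end{bmatrix},$$

and $Z=\mathbb E\{zz^\top\}$ satisfies

$$\dot Z=\mathcal L(Z):=\bar AZ+Z\bar A^\top+B_e\big(\Sigma\circ(C_eZC_e^\top)\big)B_e^\top. \tag{3}$$

This only uses that the vectors $\theta$ are i.i.d. and independent of the transmission times. When $\bar A$ is Hurwitz, we define $H(s)=C_e(sI-\bar A)^{-1}B_e$ and

$$\mathcal S(W)=\Sigma\circ\frac1{2\pi}\int_{\mathbb R}H(\mathrm j\omega)WH(\mathrm j\omega)^*\,d\omega. \tag{4}$$

This is the loop-gain operator of mean-square small-gain theory, cf. [6,7]. The next lemma collects standard facts.

**Lemma 1.** *(i) The following are equivalent: the WNCS is MSS; $\mathcal L$ is Hurwitz; all coefficients of $\det(sI-\mathcal L)$ are positive; $\mathcal L(Z)=-I$ for some $Z\succeq0$.*

*(ii) If $\bar A$ is Hurwitz, the WNCS is MSS if and only if $\sum_{k\ge0}\operatorname{tr}\mathcal S^k(I)<\infty$.*

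**PROOF:** (i) The matrices $zz^\top$ span the symmetric matrices, which gives the first equivalence. Since $\exp(t\mathcal L)$ is positive for $t\ge0$, the largest real part of an eigenvalue of $\mathcal L$ is itself an eigenvalue [18]. A monic real Hurwitz polynomial has positive coefficients, and a polynomial with positive coefficients has no root in $[0,\infty)$. This gives the second equivalence.

If $\mathcal L$ is Hurwitz, take $Z=\int_0^\infty\exp(t\mathcal L)(I)\,dt$. Conversely, any $Z\succeq0$ with $\mathcal L(Z)=-I$ bounds this integral. By positivity, every solution of (3) is then integrable, so $\mathcal L$ is Hurwitz.

(ii) Write $\mathcal L=\mathcal A+\Pi$ with $\mathcal A(Z)=\bar AZ+Z\bar A^\top$. Schneider's theorem [19,20] states that, for $\bar A$ Hurwitz and $\Pi$ positive, $\mathcal A+\Pi$ is Hurwitz if and only if $-\mathcal A^{-1}\Pi$ has spectral radius less than one. By Parseval's identity, $\mathcal S$ is obtained by cyclically permuting the factors of $-\mathcal A^{-1}\Pi$, so it has the same spectral radius. As $\mathcal S$ is positive, this radius is less than one exactly when the series converges. ■

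## 4 Stability results

### 4.1 Exact regions with a reference link

Our main result is the following.

**Theorem 1.** *Fix $\lambda$, $N$, the grouping of Links $0,\dots,\ell$ into nodes, and $f_0\in(0,1]$. A set $S$ is the stability region of some WNCS (1), (2), with some packet dimensions, if and only if*

$$S=\{f\in(0,1]^\ell:\ P_1(f)>0,\dots,P_d(f)>0\} \tag{5}$$

*for some $d\ge1$ and real polynomials $P_1,\dots,P_d$. Given these polynomials, the WNCS can be chosen with the following properties.*

*(i) Each of Links $1,\dots,\ell$ carries $d$ scalars.*

*(ii) The region remains $S$ if the law of $\theta$ is replaced by any other law with $\mathbb E\{\theta_i\}=f_i/N$ for all $i$.*

*(iii) For rational data, $A,B,C$ are rational and computable in time polynomial in the length of the data and the degrees of the polynomials.*

**PROOF:** See Appendix A. ■

By the Bröcker–Scheiderer theorem [21, Section 6.5], any finite system of strict polynomial inequalities in $\ell$ variables is equivalent to one with at most $\ell$ inequalities. Hence $\ell$ scalars per packet on Links $1,\dots,\ell$ suffice for every possible region.

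The construction uses the fluctuations of the holds about their mean behaviour. Because the rate of Link 0 is known, the plant can extract these fluctuations with a linear filter. We pass them around a ring that visits each of Links $1,\dots,\ell$ once. The filters are chosen so that all unwanted correlations cancel and one trip multiplies the variance by exactly $1-c(f)P(f)$, with $c(f)>0$. The same cancellation opens the ring when communication is perfect, which ensures Standing Assumption 1.

### 4.2 A single cluster without a reference link

If we give up control of the exact boundary, the reference link is unnecessary and the first moment is covered too.

**Theorem 2.** *Consider one node with $\ell$ scalar links, no reference link, and any $\lambda>0$. Let $S_+,S_-\subset(0,1]^\ell$ be non-empty sets at positive distance. There is a WNCS (1), (2) that is MSS for every $f\in S_+$, and is not stable in expectation for any $f\in S_-$.*

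**PROOF:** See Appendix B. ■

The plant is a bank of weakly actuated oscillators, and every link carries the same measurement. Each oscillator removes a small neighbourhood of one point from the region.

## 5 Power control policies

Let Links $1,\dots,\ell$ form one node and use powers $p\in(0,P_{\max}]^\ell$. As in [2],

$$f_i=\Phi(\mathrm{SINR}_i),\qquad \mathrm{SINR}_i=\frac{g_{ii}p_i}{\sigma_i^2+\sum_{k\ne i}g_{ki}p_k}, \tag{6}$$

where all gains and noise variances are positive and $\Phi:(0,\infty)\to(0,1]$ is the reception model. The *outage model* is $\Phi(s)=\exp(-1/s)$. The constant in its exponent in [2] can be absorbed into the gains $g_{ii}$.

### 5.1 Existence of stabilising powers

Theorem 2 transfers from probabilities to powers.

**Corollary 1.** *In the setting of Theorem 2, fix any channel (6) with $\Phi$ continuous and strictly increasing. For any two disjoint non-empty compact sets of power vectors, some WNCS is MSS on the first and is not stable in expectation at any point of the second.*

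**PROOF:** It suffices to show that the continuous map $p\mapsto f$ is injective. If $p\ne p'$, we may assume that $t=\max_kp_k/p'_k>1$, attained at $k=i$. Passing from $p'$ to $p$ multiplies the numerator of $\mathrm{SINR}_i$ by $t$ and its denominator by less than $t$. ■

We next consider computation. The function $\Phi$ is fixed, and all other data are rational inputs.

**Problem 1.** Decide whether some $p\in(0,P_{\max}]^\ell$ makes the WNCS MSS. □

**Theorem 3.** *Let Links $1,\dots,\ell$ be scalar and form one node, and let a lossless reference link form a second node.*

*(i) For every continuous non-constant $\Phi$, Problem 1 is $\exists\mathbb R$-hard. It is $\exists\mathbb R$-complete if the graph of $\Phi$ is also semialgebraic over $\mathbb Q$, e.g. for $\Phi(s)=s/(1+s)$.*

*(ii) For the outage model, Problem 1 is NP-hard even for WNCSs whose stability region is upward closed in $(0,1]^\ell$.*

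*Both hardness statements persist if the power vectors may be drawn i.i.d. at each transmission from a distribution chosen by the designer.*

**PROOF:** See Appendix C. ■

Item (i) applies to the outage model. Unless $\mathrm{NP}=\exists\mathbb R$, it rules out any system of polynomial-size, efficiently checkable certificates for the existence of stabilising powers. Item (ii) shows that hardness does not depend on packet losses being beneficial.

### 5.2 Power control as an optimisation problem

The next problem is [2, Problem 2] with the product constraint replaced by stability itself.

**Problem 2.** For one node with $\ell$ scalar links and no reference link, minimise $\sum_ip_i$ over the stabilising $p\in(0,P_{\max}]^\ell$. □

**Theorem 4.** *Consider the outage model and either stability notion of Definition 1. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a stabilising $p$ whose total power is at most $2^\ell$ times the infimum in Problem 2. This holds even if a stabilising power vector is supplied with the input.*

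**PROOF:** See Appendix D. ■

Consequently, unless P = NP, every sufficient stability condition over which power can be minimised in polynomial time is either infeasible or exponentially wasteful on some feasible linear instances.

## 6 Examples

The following examples are instances of Theorem 1. The reference link is assumed neither to cause nor to suffer interference.

**The product condition and its reverse.** In the two-link example of [2, Section 8.2], the design constraint is $f_1f_2\ge\exp(-1.62)\approx0.198$, and full power gives $f\approx(0.88,0.66)$. Taking $P=f_1f_2-\exp(-1.62)$ gives a WNCS for which this set is the exact stability region, up to its boundary. Taking $-P$ gives another WNCS, also stable without the network, which is MSS precisely when that constraint is violated. Full power destabilises this second loop.

**An impossible region.** The set $\{f_1>1/2\}\cup\{f_2>1/2\}$ is not the stability region of any WNCS (1), (2). Suppose it had the form (5). At each point $(1/2,t)$ with $0<t<1/2$, some $P_k$ would vanish. One $P_k$ would then vanish on the whole line $f_1=1/2$, which meets the set.

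**A very thin region.** Put $t_i=f_i-1/2$, and impose $0<t_1<1/4$ and $0<t_{i+1}<t_i^2$ for $i<\ell$. This gives a WNCS of size polynomial in $\ell$ whose region is non-empty but has width at most $2^{-2^\ell}$ in the direction of $f_\ell$.

## 7 Conclusions

For linear WNCSs with a reference link, we identified all possible mean-square stability regions and showed that reaching them by power control is $\exists\mathbb R$-hard. For a single cluster under the outage model, we showed that the minimum stabilising power is NP-hard to approximate. Unless P = NP, design methods that are both efficient and near-optimal must therefore use additional structure of the plant or the channel.

We have not determined whether the exact characterisation holds without a reference link. Round-robin scheduling of several nodes and state-dependent power policies are also outside our results.

## Appendix A. Proof of Theorem 1

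The entries of $\mathcal L$ are polynomials in $f$, so Lemma 1(i) shows that every stability region has the form (5).

For the converse, a direct sum of systems using the same network is MSS exactly when each summand is. It therefore suffices to realise one polynomial $P$ with scalar Links $1,\dots,\ell$. We rescale time so that $\nu_0=1$, and hence $\nu_i=f_i/f_0$. Multiplying $(A,B)$ by $\lambda f_0/N$ at the end restores the original time scale.

### A.1 Preliminaries

We use the Laguerre variable $\zeta=(1-s)/(1+s)$. A proper stable real transfer function has an expansion $G=\sum_{k\ge0}G_k\zeta^k$, and the substitution $\omega=\tan(\vartheta/2)$ gives

$$\langle G,G'\rangle:=\sum_kG_kG'_k=\frac1\pi\int_{\mathbb R}\frac{G\,\overline{G'}}{1+\omega^2}\,d\omega,$$

where the integrand is evaluated at $s=\mathrm j\omega$. Let $\|\cdot\|$ be the associated norm. For a matrix function, write $G[W]=\sum_kG_kWG_k^\top$. With $\hat H=(s+1)H$, (4) becomes

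$$\mathcal S(W)=\tfrac12\,\Sigma\circ\hat H[W]. \tag{A.1}$$

For a rate $\nu>0$, set $r=(1-\nu)/(1+\nu)\in(-1,1)$ and

$$k_r:=\frac{s+1}{s+\nu}=\frac{1+r}{1-r\zeta},\qquad h_r:=\frac{\nu}{s+\nu}=\frac{(1-r)(1+\zeta)}{2(1-r\zeta)}.$$

Summing geometric series gives

$$\|k_r\|^2=1/\nu,\qquad \langle G,k_r\rangle=(1+r)\,G|_{\zeta=r}. \tag{A.2}$$

Call a polynomial in $\zeta$ *admissible* if it is divisible by $\zeta(1-\zeta^2)$. For admissible $T$, both $T/s$ and $(s+1)T/s$ are polynomials in $\zeta$ divisible by $1+\zeta$. They are therefore strictly proper, with all poles at $s=-1$.

We will use the following observation.

**(P)** For all $c\ge0$ and $k\ge1$, there is an admissible polynomial of squared norm $c$ with no term of degree below $k$.

Indeed, write $c/2=\sum_{l\geq0}t_l^2$ as a finite sum and take $\sum_lt_l\zeta^{k+3l}(1-\zeta^2)$. If $c/2=u/v$ with positive integers $u,v$, then $O(\log(2uv))$ rational squares suffice. To find them, write $c/2=uv/v^2$, expand $uv$ in binary, and express each power of two as one or two squares.

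### A.2 Building blocks

We divide the coordinates of Link 0 into groups called *layers*. For a layer $\mathsf u$, put

$$v_{\mathsf u}=(s+1)\hat y_{\mathsf u}-y_{\mathsf u}.$$

For admissible $T$, an equation $sy_{\mathsf u'}=Tv_{\mathsf u}$ stands for the strictly proper filter

$$y_{\mathsf u'}=\frac{(s+1)T}{s}\,\hat y_{\mathsf u}-\frac Ts\,y_{\mathsf u}.$$

Each scalar filter is realised separately, with all eigenvalues at $-1$.

**Isolators.** Let $D$ be an entrywise non-negative matrix, with columns indexed by a layer $\mathsf b$ and rows by a layer $\mathsf a$. By (P), choose admissible polynomials $\phi_{\alpha\beta},\phi'_{\alpha\beta}$, no two of which share a power of $\zeta$, such that

$$\|\phi_{\alpha\beta}\|^2=1/2,\qquad\|\phi'_{\alpha\beta}\|^2=D_{\alpha\beta}.$$

Introduce a middle layer $\mathsf c$ with two coordinates for each pair $(\alpha,\beta)$, and set

$$sy_{\mathsf c}=Tv_{\mathsf b},\qquad sy_{\mathsf a}=\tilde Tv_{\mathsf c}. \tag{A.3}$$

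The two rows of $T$ belonging to $(\alpha,\beta)$ have entries $\phi_{\alpha\beta}$ and $\phi'_{\alpha\beta}$ in column $\beta$. The corresponding two columns of $\tilde T$ have entries $\phi'_{\alpha\beta}$ and $-\phi_{\alpha\beta}$ in row $\alpha$. All other entries vanish.

By construction, $T[W]$ is diagonal for every $W$, and $\tilde T[W]$ is diagonal for every diagonal $W$. Moreover,

$$\tilde TT=0,\qquad \big(\tilde T[T[W]]\big)_{\alpha\alpha}=\sum_\beta D_{\alpha\beta}W_{\beta\beta}. \tag{A.4}$$

**Link stages.** For an integer $K\ge2$, let

$$F=\zeta^K(1-\zeta^2),\qquad \Gamma=\frac{s+1}{s}F^2=2\zeta^{2K}(1+\zeta)(1-\zeta^2).$$

Given a matrix $V$ of admissible polynomials, a link stage connects a layer $\mathsf a$ to a layer $\mathsf b$ through Link $i$ by

$$sy_i=F\mathbf 1^\top v_{\mathsf a},\qquad sy_{\mathsf b}=Vv_{\mathsf a}+\mathbf 1F(s+1)\hat y_i. \tag{A.5}$$

We will see that its variance gain from coordinate $\beta$ to coordinate $\alpha$ is

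$$G_{\alpha\beta}(r)=\|V_{\alpha\beta}+\Gamma h_r\|^2+\nu\|Fk_r\|^4. \tag{A.6}$$

The next lemma shows that these gains can be prescribed, up to a common constant.

**Lemma 2.** *Let $X_{\alpha\beta}$ be finitely many real polynomials. For every sufficiently large $\mu$, and then every sufficiently large $K$, there are admissible $V_{\alpha\beta}$ such that $G_{\alpha\beta}(r)=\mu+X_{\alpha\beta}(r)$ for all $r\in(-1,1)$.*

**PROOF:** We treat one entry and drop its indices. The identity

$$\Big\langle\frac{\zeta^k}{1-r\zeta},\frac{\zeta^l}{1-r\zeta}\Big\rangle=\frac{r^{|k-l|}}{1-r^2}$$

gives $\|Fk_r\|^2=2(1+r)^2$ and $\|\Gamma h_r\|^2=2(1-r)^2(r^2+4r+5)$. Thus

$$G(r)=\|V\|^2+2\langle V,\Gamma h_r\rangle+\chi(r),$$

where $\chi(r)=2(1-r)^2(r^2+4r+5)+4(1-r)(1+r)^3$ does not depend on $K$.

The coefficients of $h_r$ are $h_{r,0}=(1-r)/2$ and $h_{r,k}=(1-r^2)r^{k-1}/2$ for $k\ge1$. Since $h_{r,k}$ has degree $k+1$ in $r$, we can expand

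$$\tfrac12\big(X(r)-\chi(r)\big)=b+\sum_{k=0}^nb_kh_{r,k}.$$

Let $\Gamma^\circ=\zeta^{-2K}\Gamma$. Choose a polynomial $U$ of degree at most $n$ with $\langle U,\zeta^k\Gamma^\circ\rangle=b_k$ for $0\le k\le n$. This is a triangular linear system with diagonal entries $2$. For $k>n$, the inner product is zero.

Next choose $u_0,u_1$ so that $u_0+u_1\zeta+\zeta^2U$ vanishes at $\zeta=\pm1$, and put

$$V^\circ=\zeta^{2K-2}(u_0+u_1\zeta+\zeta^2U).$$

This polynomial is admissible, and its norm is independent of $K$. Since $\Gamma h_r$ has no term of degree below $2K$, we have $\langle V^\circ,\Gamma h_r\rangle=\sum_kb_kh_{r,k}$. The gain obtained with $V^\circ$ is therefore $X(r)+\|V^\circ\|^2-2b$.

For $\mu\ge\|V^\circ\|^2-2b$, (P) gives an admissible $V'$ with $\|V'\|^2=\mu-\|V^\circ\|^2+2b$. If $K>\deg V'$, then $V'$ is orthogonal to both $V^\circ$ and $\Gamma h_r$. Hence $V=V^\circ+V'$ has the required gain. ■

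### A.3 The plant

Let $r_i$ correspond to $\nu_i$, so that $f_i=f_0(1-r_i)/(1+r_i)$. Expanding $P$ in monomials gives

$$Q(r):=P(f)\prod_{i=1}^\ell(1+r_i)^{\deg P}=\sum_{m=1}^M\prod_{i=1}^\ell q_{mi}(r_i)$$

for some $M\ge1$ and univariate polynomials $q_{mi}$. (Take $\deg P=0$ if $P=0$.) Clearly $Q(r)$ and $P(f)$ have the same sign.

We arrange the building blocks in a ring. For $1\le i\le\ell$, link stage $i$ leads from a layer $\mathsf a_i$ to a layer $\mathsf b_i$. For $0\le i\le\ell$, isolator $i$ leads from $\mathsf b_i$ through $\mathsf c_i$ to $\mathsf a_{i+1}$. The ring closes at $\mathsf a_{\ell+1}=\mathsf b_0$, which has a single coordinate. The other layers $\mathsf a_i,\mathsf b_i$ have $2M$ coordinates, indexed by $(m,\tau)$ with $\tau=\pm1$.

We encode signed numbers as deviations from a large constant, a device familiar from probabilistic automata [22]. By Lemma 2, we can give link stage $i$ the gains

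$$G^{(i)}_{(m,\tau),(m',\tau')}=\mu+\tfrac12\tau\tau'\delta_{mm'}\,q_{mi}(r_i),$$

with a common $\mu>0$, where $\delta_{mm'}$ is the Kronecker symbol. Put $\kappa=2M\mu$. The isolator matrices are as follows:

- $D^{(0)}$ is the column with entries $1+\tau$;
- $D^{(i)}=I/\kappa$ for $0<i<\ell$;
- $D^{(\ell)}$ is the row with entries $(1-\tau)/(2M\kappa)$.

We fix $\mu$ first, then the isolators $(T^{(i)},\tilde T^{(i)})$, and finally $K$ and the matrices $V^{(i)}$. We take $K$ larger than the degree of every isolator polynomial.

The matrix $G^{(i)}/\kappa$ maps a vector with entries $1+\tau t_m$ to the vector with entries $1+\tau t_mq_{mi}(r_i)/\kappa$. It follows that

$$R:=D^{(\ell)}G^{(\ell)}\cdots D^{(1)}G^{(1)}D^{(0)}=1-\frac{Q(r)}{M\kappa^\ell}. \tag{A.7}$$

All filters in (A.3) and (A.5) are strictly proper, so together they define a system (1). For rational data, the construction consists of polynomial expansions, triangular linear systems and applications of (P), all of polynomial size. Each filter has a rational Jordan realisation, obtained by expanding it in powers of $1/(s+1)$. This proves item (iii).

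### A.4 Stability of the nominal and mean dynamics

Consider the deterministic system

$$\dot x=Ax+B\hat y,\qquad\dot{\hat y}=\Lambda(y-\hat y)+w. \tag{A.8}$$

Its state matrix is $\bar A$, and its transfer matrix from $w$ to $e$ is $H$.

Cut the signal $y$ wherever it enters a filter or a hold, either in (A.8) or in the nominal loop $\hat y=y$. The resulting open system has only the eigenvalues $-1$ and, for (A.8), $-\nu_i$. Let $\Psi(s)$ be its transfer matrix from $y$ to $y$. Closing the cut multiplies the characteristic polynomial by $\det(I-\Psi(s))$.

In (A.8) with $w=0$, the transfer function from $y_{\mathsf u}$ to $v_{\mathsf u}$ is zero for every layer. Only the blocks of $\Psi$ from Link $i$ to $\mathsf b_i$ remain, so $\Psi^2=0$.

In the nominal loop, $v_{\mathsf u}=sy_{\mathsf u}$. Every sufficiently long path in the ring contains consecutive steps $\mathsf b_i\to\mathsf c_i\to\mathsf a_{i+1}$, whose product is $\tilde T^{(i)}T^{(i)}=0$. Hence $\Psi$ is nilpotent in this case too.

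In both cases $\det(I-\Psi)=1$. Thus $A+BC$ is Hurwitz, and $\bar A$ is Hurwitz for every $f$.

### A.5 Second moments

In (A.8), we have $v_{\mathsf u}=w_{\mathsf u}$ for each layer, and $(sI+\Lambda)e=w-sy$. Substituting (A.3) and (A.5), the non-zero blocks of $\hat H$ are

$$\begin{aligned}
\hat H_{\mathsf u,\mathsf u}&=I\ \text{ for each layer }\mathsf u,&\hat H_{i,i}&=k_{r_i},\\
\hat H_{\mathsf c_i,\mathsf b_i}&=-T^{(i)},&\hat H_{\mathsf a_{i+1},\mathsf c_i}&=-\tilde T^{(i)},\\
\hat H_{i,\mathsf a_i}&=-Fk_{r_i}\mathbf 1^\top,&\hat H_{\mathsf b_i,i}&=-Fk_{r_i}\mathbf 1,\\
\hat H_{\mathsf b_i,\mathsf a_i}&=-\big(V^{(i)}+\Gamma h_{r_i}\mathbf 1\mathbf 1^\top\big).
\end{aligned}$$

Every off-diagonal block vanishes at $\zeta=0$.

Let $\mathcal W$ be the space of symmetric matrices whose only possibly non-zero off-diagonal blocks are $W_{\mathsf b_i,i}$, $W_{\mathsf c_i,i}$ and their transposes, and which satisfy

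$$\tilde T^{(i)}|_{\zeta=r_i}\,W_{\mathsf c_i,i}=0,\qquad1\le i\le\ell. \tag{A.9}$$

**Lemma 3.** *We have $\mathcal S(\mathcal W)\subset\mathcal W$. For $W\in\mathcal W$, the diagonal blocks of $\mathcal S(W)$ depend only on the diagonal blocks of $W$.*

**PROOF:** Since $\Sigma$ is constant on each block, it suffices to consider $\hat H[W]$. A block $W_{\mathsf u,\mathsf v}$ contributes

$$\sum_k(\hat H_{\mathsf u',\mathsf u})_k\,W_{\mathsf u,\mathsf v}\,(\hat H_{\mathsf v',\mathsf v})_k^\top$$

to the block $(\mathsf u',\mathsf v')$.

First consider the diagonal blocks of $W$. For a layer $\mathsf u$, the block $\hat H_{\mathsf u,\mathsf u}$ is constant, while the other blocks in its column have no constant term. Thus $W_{\mathsf u,\mathsf u}$ creates no correlation between $\mathsf u$ and its successors. The only off-diagonal contributions come from $W_{\mathsf a_i,\mathsf a_i}$ and $W_{i,i}$, and lie in $(\mathsf b_i,i)$ and its transpose.

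Now consider $W_{\mathsf u,i}$ with $\mathsf u\in\{\mathsf b_i,\mathsf c_i\}$. Then $\mathsf v'$ is either $\mathsf b_i$ or $i$. If $\mathsf v'=\mathsf b_i$, the contribution is zero, because $\hat H_{\mathsf b_i,i}$ is divisible by $\zeta^K$ and $\hat H_{\mathsf u',\mathsf u}$ has degree below $K$.

If $\mathsf v'=i$, then by (A.2) the contribution is $(1+r_i)\hat H_{\mathsf u',\mathsf u}|_{\zeta=r_i}W_{\mathsf u,i}$, with $\mathsf u'\in\{\mathsf b_i,\mathsf c_i,\mathsf a_{i+1}\}$. The block $(\mathsf b_i,i)$ is unrestricted in $\mathcal W$. The block $(\mathsf a_{i+1},i)$ vanishes by (A.9). The new block $(\mathsf c_i,i)$ is a multiple of

$$W_{\mathsf c_i,i}-T^{(i)}|_{\zeta=r_i}W_{\mathsf b_i,i},$$

which satisfies (A.9) because $\tilde T^{(i)}T^{(i)}=0$. None of these contributions lies in a diagonal block. ■

Let $\mathcal S_{\rm d}$ be the positive operator on block-diagonal matrices obtained by applying $\mathcal S$ and keeping the diagonal blocks. By Lemma 3, $\operatorname{tr}\mathcal S^k(I)=\operatorname{tr}\mathcal S_{\rm d}^k(I)$ for all $k$. The series in Lemma 1(ii) therefore converges if and only if

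$$Y=\mathcal S_{\rm d}(Y)+I$$

has a block-diagonal solution $Y\succeq0$. Indeed, $\sum_k\mathcal S_{\rm d}^k(I)$ is a solution when it converges, and any such solution bounds its partial sums.

By (A.1) and (A.2), each block contributes one half of itself to its own equation. The equation for $Y$ thus reads

$$\begin{aligned}
Y_{\mathsf c_i}&=T^{(i)}[Y_{\mathsf b_i}]+2I,\\
Y_{\mathsf a_{i+1}}&=\tilde T^{(i)}[Y_{\mathsf c_i}]+2I,\\
Y_i&=\nu_i\|Fk_{r_i}\|^2\,\mathbf 1^\top Y_{\mathsf a_i}\mathbf 1+2,\\
Y_{\mathsf b_i}&=\big(V^{(i)}+\Gamma h_{r_i}\mathbf 1\mathbf 1^\top\big)[Y_{\mathsf a_i}]+\|Fk_{r_i}\|^2Y_i\,\mathbf 1\mathbf 1^\top+2I,
\end{aligned}$$

with $0\le i\le\ell$ in the first two lines and $1\le i\le\ell$ in the last two.

Start with a scalar $Y_{\mathsf b_0}=t\ge0$ and follow these equations around the ring. All blocks obtained are positive semidefinite, and $Y_{\mathsf c_i}$ and $Y_{\mathsf a_{i+1}}$ are diagonal. By (A.4) and (A.6), each isolator and each link stage acts on the vector of diagonal entries by an affine map. Its linear part is $D^{(i)}$ or $G^{(i)}$, respectively, and its constant part is positive.

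The value returned to $\mathsf b_0$ is therefore $Rt+c$, with $c>0$ independent of $t$. The equation $t=Rt+c$ has a non-negative solution exactly when $R<1$. By (A.7), this is equivalent to $P(f)>0$.

The values of $\mathbb E\{\theta_i\theta_k\}$ for $i\ne k$ played no role, which gives item (ii). ■

## Appendix B. Proof of Theorem 2

Rescale time so that $\lambda=1$, and hence $\nu_i=f_i$. For $k=1,\dots,m$, let $\omega_k=1+k/m$, $b_k\in\mathbb R$ and $c_{ki}\in\mathbb C$. Consider the real system of order $2m$ given in complex coordinates by

$$\dot\xi_k=(\mathrm j\omega_k+\varepsilon b_k)\xi_k+\varepsilon\sum_{i=1}^\ell c_{ki}\hat y_i,\qquad y_1=\dots=y_\ell=2\operatorname{Re}\sum_{k=1}^m\xi_k. \tag{B.1}$$

Define

$$a_k(f)=b_k+\sum_i\frac{c_{ki}f_i}{f_i+\mathrm j\omega_k},\qquad a_k^\infty=b_k+\sum_ic_{ki}.$$

The following perturbation estimate is uniform in $f$.

**Lemma 4.** *There is a fixed polynomial $\Delta$ with the following property. Let $0<\delta\le1$, let $|b_k|,|c_{ki}|\le\bar c$, and let $0<\varepsilon\le\delta/\Delta(m,\ell,\bar c)$. Then, for every $f\in(0,1]^\ell$:*

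*(i) if $\operatorname{Re}a_k(f)\le-\delta$ for all $k$, the WNCS is MSS;*

*(ii) if $\operatorname{Re}a_k(f)\ge\delta$ for some $k$, it is not stable in expectation;*

*(iii) if $\operatorname{Re}a_k^\infty\le-\delta$ for all $k$, then $A+BC$ is Hurwitz.*

**PROOF:** Extend all quantities to indices $-k$ by complex conjugation, with $\omega_{-k}=-\omega_k$. Then $y_i=\sum_l\xi_l$, where $l$ runs over $\pm1,\dots,\pm m$. We have $|f_i+\mathrm j\omega_k|\ge1$, and $|\omega_k-\omega_l|\ge1/m$ for $k\ne l$. All constants implicit in $O(\cdot)$ below are therefore bounded by a fixed polynomial in $m,\ell,\bar c$, independently of $f$. Each smallness requirement on $\varepsilon$ then has the stated form.

Let $\mathcal G$ be the generator of $z$, so that $\mathcal G\hat y_i=f_i(y_i-\hat y_i)$. Put

$$\eta_k=\xi_k+\varepsilon\sum_i\frac{c_{ki}\hat y_i}{f_i+\mathrm j\omega_k}+\varepsilon(a_k-b_k)\sum_{l\ne k}\frac{\xi_l}{\mathrm j\omega_k-\mathrm j\omega_l}.$$

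Collecting the terms of order $\varepsilon$ gives

$$\mathcal G\eta_k=(\mathrm j\omega_k+\varepsilon a_k)\eta_k+O(\varepsilon^2)|z|. \tag{B.2}$$

For small $\varepsilon$, $(\eta,\hat y)$ are coordinates, with $|z|=O(1)(|\eta|+|\hat y|)$ and $|y|=O(1)(|\eta|+\varepsilon|\hat y|)$.

(i) The jumps of $\eta$ have size $O(\varepsilon)|z|$ and occur at rate at most one. Hence, for some $1\le L=O(1)$,

$$\mathcal G|\eta|^2\le-2\varepsilon\delta|\eta|^2+L\varepsilon^2(|\eta|^2+|\hat y|^2).$$

Also $\mathcal G\hat y_i^2=f_i(y_i^2-\hat y_i^2)$. For small $\varepsilon$, the positive definite form $\mathcal V=|\eta|^2+3L\varepsilon^2\sum_i\hat y_i^2/f_i$ thus satisfies

$$\mathcal G\mathcal V\le-\varepsilon\delta|\eta|^2-L\varepsilon^2|\hat y|^2.$$

This proves MSS.

(ii) Put $\rho_i=\hat y_i-\sum_lf_i\xi_l/(f_i+\mathrm j\omega_l)$. Then $\mathcal G\rho_i=-f_i\rho_i+O(\varepsilon)|z|$ and $|z|=O(1)|(\eta,\rho)|$. Write $\bar A$ in the coordinates $(\eta,\rho)$. By (B.2), the Gershgorin disc of row $k$ lies within $O(\varepsilon^2)$ of $\mathrm j\omega_k+\varepsilon a_k$. Every other disc lies within $O(\varepsilon)$ of some $\mathrm j\omega_l$ with $l\ne k$, or of some $-f_i$.

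For small $\varepsilon$, disc $k$ is disjoint from the others and lies in the open right half-plane. It therefore contains an eigenvalue of $\bar A$. For some initial state, $\mathbb E\{|z(t)|\}\ge|\mathbb E\{z(t)\}|$ is unbounded.

(iii) In the nominal loop, (B.2) holds after deleting the $\hat y$ terms from $\eta_k$ and replacing $a_k$ by $a_k^\infty$. All Gershgorin discs then lie in the open left half-plane. ■

To prove the theorem, let $0<\varrho\le1$ be at most the distance between $S_+$ and $S_-$. Choose $f^1,\dots,f^m\in S_-$ such that every point of $S_-$ is within $\varrho/4$ of one of them. Set

$$u_{ki}=\frac{f^k_i+\mathrm j\omega_k}{f^k_i-\mathrm j\omega_k},\qquad c_{ki}=2u_{ki},\qquad b_k=\frac{\varrho^2}4-\ell-\operatorname{Re}\sum_iu_{ki}.$$

For complex numbers of modulus one, $1-\operatorname{Re}(\bar uu')=|u-u'|^2/2$. This identity gives

$$\operatorname{Re}a_k(f)=\frac{\varrho^2}4-\sum_i\frac{2\omega_k^2\,(f_i-f_i^k)^2}{(f_i^2+\omega_k^2)\big((f_i^k)^2+\omega_k^2\big)}.$$

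The coefficient of each $(f_i-f_i^k)^2$ in the sum lies in $[8/25,2]$. On $S_+$, we therefore have $\operatorname{Re}a_k\le-7\varrho^2/100$ for all $k$. At each point of $S_-$, we have $\operatorname{Re}a_k\ge\varrho^2/8$ for some $k$. Finally,

$$\operatorname{Re}a_k^\infty=\frac{\varrho^2}4-\sum_i\frac{2\omega_k^2}{(f_i^k)^2+\omega_k^2}\le-\frac34.$$

Lemma 4 with $\delta=\varrho^2/20$ completes the proof. ■

## Appendix C. Proof of Theorem 3

Take $\lambda=2$ in both reductions.

(i) It is $\exists\mathbb R$-hard to decide whether a rational polynomial $q$ of degree at most four takes a negative value on $[0,1]^\ell$ [23, Theorem 5.1].

Fix rationals $0<s_1<s_2$ with $\Phi(s_1)\ne\Phi(s_2)$, and let $J$ be the interval $\Phi([s_1,s_2])$. For a sufficiently large fixed integer $n$, the squared Chebyshev polynomial $\psi(t)=\cos^2(n\arccos t)$ maps both $J$ and $[0,1]$ onto $[0,1]$. Apply Theorem 1 to

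$$P(f)=-q\big(\psi(f_1),\dots,\psi(f_\ell)\big).$$

This polynomial has bounded degree, so the WNCS is computed in polynomial time.

Take $g_{ii}=\sigma_i^2=1$, $g_{ki}=1/(2\ell s_2)$ for $k\ne i$, and $P_{\max}=2s_2$. For any $t\in[s_1,s_2]^\ell$, the map with components

$$p\mapsto t_i\Big(1+\sum_{k\ne i}g_{ki}p_k\Big)$$

is a contraction of $[0,P_{\max}]^\ell$ in the maximum norm. Its fixed point is positive and has $\mathrm{SINR}_i=t_i$. Every $f\in J^\ell$ is thus achievable. Consequently, stabilising powers exist if and only if $q$ takes a negative value on $[0,1]^\ell$.

For membership, Lemma 1(i) expresses Problem 1 as the existence of admissible powers $p$, a vector $f$ and a square matrix $X$ satisfying (6) and $\mathcal L(XX^\top)=-I$. If $\Phi$ is semialgebraic over $\mathbb Q$, this is an existential formula of polynomial size.

(ii) We use the following *paired channel*. Links come in pairs $i,\bar\imath$. Direct gains and noise variances equal $1$, the gains between partners equal $2$, and all other cross gains equal $1/(\ell P_{\max})$. For the outage model, $f_i\le\exp(-2p_{\bar\imath}/p_i)\le p_i/(p_i+p_{\bar\imath})$. Therefore

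$$f_i+f_{\bar\imath}\le1,\qquad\min\{f_i,f_{\bar\imath}\}\le\exp(-2). \tag{C.1}$$

The interference from links other than the partner is at most one, so

$$f_i\ge1-4/p_i\quad\text{whenever }p_{\bar\imath}=1. \tag{C.2}$$

We reduce from MAX-CUT [24]. Given a graph with edge set $E$ and an integer $1\le k\le|E|$, use one pair for each vertex and take $P_{\max}=32|E|$. Apply Theorem 1 to

$$P(f)=\sum_{\{i,l\}\in E}\big(f_if_{\bar l}+f_{\bar\imath}f_l\big)-k+\tfrac12.$$

The resulting region is upward closed.

Suppose some cut has at least $k$ edges. In each pair, give power $P_{\max}$ to the link indicated by the side of its vertex, and power $1$ to its partner. By (C.2), the sum in $P$ is at least $k(1-8/P_{\max})\ge k-1/4$, so $P>0$.

Conversely, by (C.1), the sum is at most the expected size of the random cut that independently puts each vertex $i$ on the first side with probability $f_i$. Hence $P>0$ implies that some cut has at least $k$ edges.

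Finally, under i.i.d. random powers, Theorem 1(ii) shows that these WNCSs are MSS exactly when $P(\mathbb E\{f\})>0$. The vector $\mathbb E\{f\}$ lies in $(0,1]^\ell$ and, for the paired channel, satisfies the first inequality in (C.1). Both reductions therefore remain valid. ■

## Appendix D. Proof of Theorem 4

We reduce from 3-SAT [24]. Given a formula with $n$ variables and $m$ clauses, use one pair of links for the two literals of each variable. Add a backup link with index $\ell=2n+1$, and set

$$\lambda=1,\qquad\Omega=42\,\ell\,2^\ell,\qquad P_{\max}=40\,\Omega.$$

The literal links use the paired channel of Appendix C. The backup link has noise variance $1$ and direct gain $1/\Omega$. All cross gains to and from it equal $1/(\ell P_{\max})$.

In (B.1), take $b_k=1/9$. Let $c_{ki}=-1$ if $i$ is a literal of clause $k$ or $i=\ell$, and let $c_{ki}=0$ otherwise. Then

$$\operatorname{Re}a_k(f)=\frac19-\sum_{i:\,c_{ki}\ne0}\frac{f_i^2}{f_i^2+\omega_k^2}.$$

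If one link in this sum has $f_i\ge0.9$, then $\operatorname{Re}a_k\le1/9-1/6=-1/18$. If all of them have $f_i\le\exp(-2)$, then $\operatorname{Re}a_k\ge1/9-4\exp(-4)>1/30$. Also $a_k^\infty\le-8/9$. We can thus apply Lemma 4 with $\delta=1/30$ and a rational $\varepsilon$ of polynomial length.

Giving the backup link power $P_{\max}$ and every other link power $1$ yields $f_\ell\ge0.95$. This vector makes the WNCS MSS for every formula, and can be supplied with the input.

Suppose the formula is satisfiable. Give power $40$ to the true literals and power $1$ to all other links. By (C.2), each true literal has $f_i\ge0.9$. The WNCS is then MSS, with total power $41n+1\le21\ell$.

Suppose the formula is unsatisfiable, and take any $p$. By (C.1), the literals with $f_i>\exp(-2)$ form a consistent partial assignment. Some clause therefore contains none of them. By Lemma 4(ii), stability in either sense requires $f_\ell>\exp(-2)$. Since $f_\ell\le\exp(-\Omega/p_\ell)$, this forces

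$$p_\ell>\Omega/2=2^\ell\cdot21\ell.$$

An algorithm with approximation factor $2^\ell$ would distinguish the two cases. ■
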